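# Completability and local exact null controllability of nonlinear systems with non-commensurate and distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For retarded systems with finitely many arbitrary point delays and piecewise smooth distributed delays, the largest delay being isolated, we prove that all analytic systems with a given linear approximation are locally exactly null controllable if and only if this approximation is exactly null controllable and completable. Sufficiency also holds for generic smooth nonlinearities. If the coefficient of the largest delay and the input matrix form a controllable pair, it holds for all smooth nonlinearities and with no regularity of the delay measure.

## 1 Introduction

A basic principle of control theory is that a nonlinear system is locally controllable near an equilibrium whenever its linear approximation is controllable. In finite dimensions this follows from the inverse function theorem [10]. In infinite dimensions the same argument needs exact controllability. Null controllability can also be transferred to nonlinear systems if it holds in arbitrarily small time with a suitable cost [11, 13]. Neither method applies to a typical retarded system: its state cannot be annihilated in a time shorter than the delay, and exact controllability in $W^{1,2}$ requires as many independent inputs as equations [1].

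We consider the systems
$$
\dot z(t)=f\big(z(t-1),(\mu*z)(t),u(t)\big),\qquad (\mu*z)(t)=\int_{[0,\alpha]}d\mu(s)\,z(t-s). \tag{1}
$$
Here $z(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $0\le\alpha<1$, and $\mu$ is a finite measure with values in $p\times n$ matrices. The map $f$ is $C^\infty$ near the origin and $f(0)=0$. Thus $f$ may depend on $z(t)$, on values $z(t-h_j)$ with arbitrary $h_j\in(0,1]$, and on distributed delays. The linear approximation of (1) is
$$
\dot z(t)=A_1z(t-1)+A_0(\mu*z)(t)+Bu(t). \tag{2}
$$
Its characteristic matrix is $\Delta(\lambda)=\lambda I-e^{-\lambda}A_1-A_0\hat\mu(\lambda)$, where $\hat\mu(\lambda)=\int e^{-\lambda s}d\mu(s)$.

Complete stabilizability of a linear retarded system is equivalent to spectral controllability (see [17]):
$$
\operatorname{rank}(\Delta(\lambda);\,B)=n\quad\text{for all }\lambda\in\mathbb C. \tag{3}
$$
Colonius [6] and Olbrot and Pandolfi [16] deduced exact null controllability from (3) for various classes of systems. Barkhayev, Rabah and Sklyar [2] approached this implication through *completability*, that is, the existence of a feedback which makes the generalized eigenvectors complete. This property also enters Manitius' criterion of approximate controllability [12]. When the largest delay is isolated, it amounts to
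$$
\operatorname{rank}(A_1;\,B)=n. \tag{4}
$$
The main theorem of [2] is stated for one input, under the stronger assumption that the pair $(A_1,B)$ is controllable. It is also observed there that completability is not necessary for null controllability of a linear system.

Much less is known for nonlinear systems. Underwood and Young [19] and Chukwu [4] obtained null controllability from the linear approximation under additional hypotheses, and Colonius [5] studied reachability for relaxed systems. We know of no test that allows $\operatorname{rank}B<n$, non-commensurate or distributed delays, and nonlinear terms of no special form.

In the present paper we show that completability is exactly the property which carries null controllability over to nonlinear systems. Let $\mu$ consist of finitely many atoms and a piecewise smooth density. Then *every analytic system (1) with linear approximation (2) is locally exactly null controllable if and only if (2) is exactly null controllable and completable.* For point delays the criterion consists of the two rank conditions (3) and (4), with no arithmetic condition on the delays. Sufficiency remains true for smooth $f$ whose Taylor coefficients avoid an algebraic hypersurface. If $(A_1,B)$ is controllable, then (3) is sufficient for every smooth $f$ and every finite measure $\mu$.

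Two difficulties arise. Inverting the linearized system loses derivatives. Moreover, with non-commensurate or distributed delays, the method of steps does not reduce (1) to a finite system of ordinary differential equations. Following Coron's return method [7], we linearize along a small approximate trajectory which leaves zero and returns to it. We invert this linearization in a ring of formal series where a derivative and a unit delay have the same weight. The key point is Lemma 7, which concerns matrices over a skew field of Malcev–Neumann series [15]. Its counting argument is of the kind used by Tamari [18] for the Ore condition. The idea of inverting generic underdetermined operators algebraically is due to Gromov [8]. We finish with Moser's iteration [14]; the return method was combined with a Nash–Moser theorem by Beauchard [3].

Sect. 2 contains the definitions and the linear facts that we need. In Sect. 3 we use completability to construct the approximate trajectories. In Sect. 4 we construct a parametrix for the linearized system. Sect. 5 contains the main result and examples.

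## 2 Preliminaries

Initial functions $z_0$ belong to $C([-1,0];\mathbb R^n)$. A control *steers $z_0$ to zero at time $T$* if the solution vanishes on $[T-1,T]$.

**Definition 1.** System (2) is *exactly null controllable* if, for some $T$, every $z_0$ is steered to zero at time $T$ by a control in $L^2$. System (1) is *locally exactly null controllable* if there is $T$ such that, for every $\eta>0$, all sufficiently small $z_0$ are steered to zero at time $T$ with $|z|,|u|\le\eta$.

**Definition 2.** System (2) is *completable* if (4) holds or, equivalently, if $A_1+BK_1$ is invertible for some matrix $K_1$ (cf. [2, Corollary 2]).

**Definition 3.** The measure $\mu$ is *piecewise smooth* if it is the sum of finitely many atoms and a density which is $C^\infty$, up to the endpoints, on each interval of a finite partition of $[0,\alpha]$.

We write $x=(z,u)$, $\partial=d/dt$, $\delta^hg=g(\cdot-h)$ and $\delta=\delta^1$. Equation (1) reads $F(x)=0$, where
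$$F(x)=\dot z-f(\delta z,\mu*z,u).$$
The differential of $F$ at $x$ is
$$
P_x(\zeta,v)=\dot\zeta-a\,\delta\zeta-c\,(\mu*\zeta)-bv. \tag{5}
$$
Here $a(t),c(t),b(t)$ are the partial derivatives of $f$ along $x$. For $x=0$ they equal $A_1,A_0,B$.

For $\Omega=[t_0,t_1]$, let $X(\Omega)$ be the space of $\mathbb R^{n+m}$-valued functions on $\mathbb R$ supported in $[t_0,t_1-1]$. Let $Y(\Omega)$ be the space of $\mathbb R^n$-valued functions supported in $\Omega$. Both $F$ and $P_x$ map $X(\Omega)$ to $Y(\Omega)$. Functions are assumed to have as many continuous derivatives on $\mathbb R$ as the norms in use require.

Besides the $C^r$ norms $\|\cdot\|_r$ we use, for an integer $k$ and $\theta\in[1,\infty]$, the norms
$$
[g]_r=\max_{0\le i\le r+k}\theta^{-(i-r)_+}\sup|g^{(i)}| . \tag{6}
$$
They increase with $r$, decrease with $\theta$, and equal $\|g\|_r$ when $\theta=\infty$. We have
$$[\dot g]_r\le[g]_{r+1}\le\|g\|_0+[\dot g]_r.$$
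Since $(i-r)_++(j-r)_+\le(i+j-r)_+$, products and compositions with smooth functions satisfy the same estimates as in $C^r$. Constants $C$ may depend on $r$ and $k$, but **never on $\theta$**.

The next lemma belongs to the linear theory (cf. [2, 6, 16]). We prove it in the form that we need.

**Lemma 1.** *The following statements are equivalent.*

(a) *System (2) is exactly null controllable.*

(b) *For some $C$, the $n\times n$ minors $m_i$ of $(\Delta;B)$ satisfy*
$$
\sum_i|m_i(\lambda)|\ge C^{-1}(1+|\lambda|)^{-C}e^{-C|\operatorname{Re}\lambda|},\qquad\lambda\in\mathbb C. \tag{7}
$$

(c) *$P_0Q_0=I$, where $Q_0$ is the convolution with a compactly supported matrix distribution.*

*They imply (3). They follow from (3) if $\mu$ is a finite sum of atoms or if $(A_1,B)$ is controllable.*

*Proof.* By the Cauchy–Binet formula, (7) is equivalent to an estimate of the same form for the least singular value of $(\Delta;B)$.

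Assume (a). By the closed graph theorem we may take $\|u\|_{L^2}\le C\|z_0\|_0$. Let $y\in\mathbb C^n$, and take $z_0$ supported in $[-\eta,0]$ with $z_0(0)=y$ and $\|z_0\|_0=|y|$. The Laplace transforms of $z,u$ over $[0,T]$ are bounded by $Ce^{T|\operatorname{Re}\lambda|}|y|$. For fixed $\lambda$ we have $\Delta\hat z-B\hat u\to y$ as $\eta\to0$. Multiplying by $y^*$ gives (b).

Hörmander's theorem [9] states that Laplace transforms of compactly supported distributions which satisfy (7) generate the unit ideal in the ring of all such transforms. With Cramer's rule this gives (c), and we may take $Q_0$ real.

Assume (c). A free solution $x=(z,0)$ is of class $C^s$ for $t\ge s$. Cut it off at a late time by a smooth function $\chi$, and put $g=\mathbf 1_{t>0}P_0(\chi x)$. Then $\chi x-Q_0g$ is a trajectory from $z_0$ to zero, which proves (a).

Clearly (7) implies (3). Conversely, under (3) it suffices to prove (7) for large $|\lambda|$. If $(A_1,B)$ is controllable, the Hautus test and homogeneity give
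$$
|y^*(\lambda I-wA_1)|+(|\lambda|+|w|)\,|y^*B|\ge C^{-1}(|\lambda|+|w|)\,|y|,\qquad \lambda,w\in\mathbb C .
$$
For $w=e^{-\lambda}$ we have $|\hat\mu(\lambda)|\le C(1+|w|^\alpha)=o(|\lambda|+|w|)$, and (7) follows.

Now let $\mu$ be a finite sum of atoms. The entries of $A(\lambda)=\lambda I-\Delta(\lambda)$ lie in a ring of Laurent polynomials in finitely many independent exponentials. Suppose that $(A,B)$ is not controllable over its field of fractions. Then the $m_i$ have a common monic factor of positive degree in $\lambda$. This factor divides $\det\Delta$, so its coefficients lie in the ring by Gauss' lemma. By Hadamard's theorem it has a zero, which contradicts (3).

Hence $(B;AB;\dots;A^{n-1}B)$ has a non-zero $n\times n$ minor $e(\lambda)$, which is an exponential sum. Since $A^jB\equiv\lambda^jB$ modulo the columns of $\Delta$, we have $eI=(\Delta;B)U$ with an exponential polynomial $U$. In some left half-plane one term of $e$ dominates, and (7) holds there. In the complementary half-plane $\Delta^{-1}$ is bounded for large $|\lambda|$. ∎

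## 3 Formal solutions and completability property

In this section and the next, (2) is exactly null controllable and completable. The substitution $u\mapsto u+K_1z(t-1)$ is a linear change of the arguments of $f$ and preserves all the properties under discussion. So we assume that **$A_1$ is invertible**.

Completability allows us to move a right-hand side to any prescribed interval. Moving it forward by one unit of time gains a derivative, and moving it backward costs one.

**Lemma 2.** *Let $W=[\tau,\tau+2]\subset\Omega$, let $\ell\ge|\Omega|$ be an integer, and let $\|x\|_0$ be small. There are linear operators $G:Y(\Omega)\to X(\Omega)$ and $H:Y(\Omega)\to Y(W)$ such that $P_xG=I-H$. If $[x]_{r+\ell}\le1$, then $[Gg]_r+[Hg]_r\le C[g]_{r+\ell}$, and*
$$
[Hg]_r\le C[g]_{r+j}\quad\text{if } g=0\text{ on }[\tau+j,\infty),\quad j\in\mathbb Z,\quad r+j\ge0. \tag{8}
$$

*Proof.* Let $\zeta^+$ be the solution of $P_x(\zeta,0)=g$ which vanishes to the left of $\Omega$. By Gronwall's lemma and differentiation of the equation, $\zeta^+$ has one more derivative than $g$, with the corresponding bound in the norms (6). If $g=0$ on $[\tau+j,\infty)$, it has $i+1$ more derivatives on $[\tau+j+i,\infty)$ for each $i\ge0$.

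Since $a(t)$ is invertible, the same equation has the backward solution
$$
\zeta^-=-\sum_{i\ge0}\big(\delta^{-1}a^{-1}(\partial-c\,\mu*)\big)^i\,\delta^{-1}a^{-1}g . \tag{9}
$$
Each factor $\delta^{-1}a^{-1}\partial$ moves the right end of a support to the left by $1$. Each factor $\delta^{-1}a^{-1}c\,\mu*$ moves it by at least $1-\alpha$. So the sum is locally finite. On $[\tau-1,\infty)$ it involves at most $j-1$ derivatives of $g$, and it vanishes there if $j\le0$.

Let $\chi$ be smooth, equal to $1$ for $t\le\tau$ and to $0$ for $t\ge\tau+1$. Put $Gg=(\chi\zeta^++(1-\chi)\zeta^-,0)$. Then
$$Hg=(\chi P_x-P_x\chi)(\zeta^+-\zeta^-,0).$$
This function is supported in $W$, contains no derivatives of $\zeta^\pm$, and uses only their values on $[\tau-1,\tau+2]$. The estimates follow. ∎

In particular, take $x=0$, a long interval $\Omega$, and $W$ in its middle. Then
$$Q_\Omega=G+Q_0H:\ Y(\Omega)\to X(\Omega)$$
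is a right inverse of $P_0$ which does not leave $\Omega$.

A *formal solution* is a power series $\hat x$ in $\varepsilon$, with no constant term and with coefficients in $C^\infty(\mathbb R)$, such that $F(\hat x)=0$. Put $\mathcal N=P_0-F$. For every smooth $y\in\ker P_0$, the equation
$$\hat x=\varepsilon y+Q_0\mathcal N(\hat x)$$
determines a formal solution $\hat x(y)$ recursively. Its $i$-th coefficient is a continuous homogeneous polynomial of degree $i$ in $y$. An arbitrary formal solution $\hat x$ is obtained by substituting for $\varepsilon y$ the series $\hat x-Q_0\mathcal N(\hat x)$, whose coefficients lie in $\ker P_0$.

Let $\mathcal O$ be the ring of real polynomials in independent variables which stand for the entries of
$$a^{(i)}(t-h),\quad b^{(i)}(t-h),\quad c^{(i)}(t-h),\qquad i\ge0,\ h\in\mathbb R.$$
Differentiation and shifts act on $\mathcal O$. An ideal is called *invariant* if they preserve it. We write $\varphi[x](t)$ for the value of $\varphi\in\mathcal O$ on the coefficients of $P_x$, and put $\mathfrak m=\{\varphi:\varphi[0]=0\}$. Expand
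$$
\varphi[\hat x(y)](0)=\sum_{i\ge0}\varepsilon^i\varphi_i(y),
$$
and let $\mathfrak p_f$ be the set of those $\varphi$ for which all $\varphi_i$ vanish identically.

By translation invariance and the substitution above, $\mathfrak p_f$ consists of the $\varphi$ which vanish on all formal solutions at all times. Polynomial functions on a real vector space form an integral domain. Hence $\mathfrak p_f$ is an invariant prime ideal contained in $\mathfrak m$.

**Lemma 3.** *Let $\varphi\notin\mathfrak p_f$, and let $\Omega_0$ be a compact interval. There are an integer $\nu\ge0$ and a compact interval $\Omega_1$ with the following property. For every $N\ge\nu$ there are smooth functions $x^\varepsilon\in X(\Omega_1)$ such that, as $\varepsilon\to+0$,*
$$
x^\varepsilon=O(\varepsilon),\quad F(x^\varepsilon)=O(\varepsilon^{N+1})\ \text{ in every }C^s,\qquad |\varphi[x^\varepsilon]|\ge C^{-1}\varepsilon^\nu\ \text{ on }\Omega_0 .
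$$

*Proof.* Let $\varphi_\nu$ be the first non-zero $\varphi_i$. For every formal solution $\hat x=\varepsilon y+\dots$ we have
$$\varphi[\hat x](t)=\varepsilon^\nu\varphi_\nu(y(\cdot+t))+O(\varepsilon^{\nu+1}).$$
The operator $\Pi=I-Q_0P_0$ is a continuous projection of $C^\infty(\mathbb R)$ onto $\ker P_0$, and it preserves polynomials. So polynomial solutions are dense in $\ker P_0$, and $\varphi_\nu(y_0)\ne0$ for one of them. The function $t\mapsto\varphi_\nu(y_0(\cdot+t))$ is then a non-zero polynomial. After translating $y_0$, we may assume that it has no zeros on $\Omega_0$.

The value $\varphi_\nu(y)$ depends only on the restriction of $y$ to a bounded interval. Therefore we may replace $y_0$ by $y=\Pi(\chi y_0)$, where $\chi$ has compact support and equals $1$ on a long interval. Choose a long $\Omega_1$ with $y\in X(\Omega_1)$, and solve $\hat x=\varepsilon y+Q_{\Omega_1}\mathcal N(\hat x)$. This gives a formal solution with all coefficients in $X(\Omega_1)$. Its partial sum of order $N$ is the required $x^\varepsilon$. ∎

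Analyticity is used only in the following lemma.

**Lemma 4.** *Let $f$ be analytic near the origin, and let $\psi\in\mathfrak p_f$. There are $s$ and $L$ such that, whenever $\|x\|_{s+1}$ is small,*
$$|\psi[x](t)|\le C\|F(x)\|_{C^s[t-L,t+L]}.$$

*Proof.* We may take $t=0$. Let $\psi[x](0)$ depend only on derivatives of $x$ of order at most $s$ on $[-L_0,L_0]$, and put $L=L_0+3$. Consider functions on $(-\infty,L_0]$ which vanish for $t\le-L$. By the analytic implicit function theorem, the solution $z\in C^{s+1}$ of $F(z,u)=e$ depends analytically on $(e,u)$ in a small ball of $C^s$. So does $\Psi(e,u)=\psi[(z,u)](0)$.

Suppose that $e,u$ are smooth and that $e=0$ for $t\ge-L_0$. Extend $u$ smoothly to the right. The Taylor series of the solution with data $(\varepsilon e,\varepsilon u)$ solves $F=0$ on $[-L_0,\infty)$. Correcting it order by order by means of (9), we obtain a formal solution on $\mathbb R$ with the same values on $[-L_0,\infty)$. Hence $\Psi(\varepsilon e,\varepsilon u)$ has zero Taylor series, and $\Psi(e,u)=0$. By density the same holds for $C^s$ data with $e=0$ for $t\ge-L_0$.

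For general $x$, take a smooth $\chi$ equal to $0$ for $t\le-L$ and to $1$ for $t\ge1-L$. Then $e=F(\chi x)$ coincides with $F(x)$ for $t\ge-L_0-1$. Write $e=e'+e''$, where $e'=0$ for $t\ge-L_0$ and $\|e''\|_s\le C\|F(x)\|_{C^s[-L,L]}$. We obtain
$$\psi[x](0)=\Psi(e,\chi u)-\Psi(e',\chi u)=O(\|e''\|_s).\qquad∎$$

**Lemma 5.** *Fix $A_1,A_0,B,\mu$ and a non-zero $\varphi\in\mathcal O$. There is a non-zero polynomial $\Theta$ in finitely many Taylor coefficients of $f$ of order at least two such that $\Theta(f)\ne0$ implies $\varphi\notin\mathfrak p_f$.*

*Proof.* For fixed $i$ and $y$, the number $\varphi_i(y)$ is a polynomial in these coefficients. We must find $i$ and $y$ for which this polynomial is non-zero.

Since $\Delta(\lambda)$ is invertible for large $\lambda>0$, there is a solution $y=(z,u)=e^{\lambda t}y_0\ne0$ of (2). Along it, $(\delta z,\mu*z,u)=e^{\lambda t}w_0$ with $w_0\neq0$. Let $\varphi_*$ be the lowest homogeneous part of $\varphi$ in the variables corresponding to $a-A_1$, $c-A_0$, $b-B$. Let $j$ be its degree. Take $f=df(0)+\eta f_1$, where $f_1$ is a polynomial vanishing to second order at $0$. The coefficient of $\eta^j$ in $\varphi[\hat x(y)](0)$ is the value of $\varphi_*$ on the function $t\mapsto df_1(\varepsilon e^{\lambda t}w_0)$. This is a polynomial in $\varepsilon$.

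Choose linear coordinates $(s,w)$ with $w_0=(1,0)$. Put $f_1=\int_0^sp_1+p_2(s)w$, where the polynomials $p_1,p_2$ vanish at $0$. Then $df_1(e^{\lambda t}w_0)=(p_1,p_2)(e^{\lambda t})$. By Hermite interpolation, this function can have arbitrary finite jets at finitely many times. So the above polynomial in $\varepsilon$ can be made non-zero at $\varepsilon=1$. ∎

## 4 The parametrix of the linearized system

Let $\mathcal A$ be a commutative real algebra on which differentiation and shifts act. Denote by $\mathcal B(\mathcal A)$ the set of formal sums
$$
\sum\varphi_{h,j}\,\delta^h\partial^j,\qquad\varphi_{h,j}\in\mathcal A,\quad h\in\mathbb R,\quad j\in\mathbb Z,
$$
in which only finitely many terms have *weight* $h+j$ above any given number. The weight of a sum is the largest weight of its terms. The rules
$$
\delta^h\varphi=\varphi(\cdot-h)\delta^h,\qquad\partial^j\varphi=\sum_{i\ge0}\binom ji\varphi^{(i)}\partial^{j-i},\qquad\delta^h\partial=\partial\delta^h
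$$
make $\mathcal B(\mathcal A)$ a ring. Let $\mathcal H(\mathcal A)$ be the subring of sums which do not contain $\partial$. If $\mathcal A$ is a field, then $\mathcal H(\mathcal A)$ is a skew field: to invert an element, factor out its unique leading term and use a geometric series.

Let $\mu$ be piecewise smooth. Denote by $\mu_{h,0}$ its atom at $h$. For $j\ge1$, denote by $\mu_{h,j}$ the jump at $h$ of the $(j-1)$-th derivative of its density. For every $N$,
$$
\partial^N\mu*{}=\sum_h\sum_{j\le N}\mu_{h,j}\,\delta^h\partial^{N-j}+\mu_N*{}, \tag{10}
$$
where $\mu_N$ is a bounded function on $[0,\alpha]$. We associate with (5) the matrices
$$
\mathbf D=\partial I-a\delta-c\sum_{h,j}\mu_{h,j}\delta^h\partial^{-j},\qquad\mathbf P=(\mathbf D;\,-b)
$$
over $\mathcal B(\mathcal O)$. Their reductions modulo $\mathfrak m$ are denoted by $\mathbf D_0$ and $\mathbf P_0$. These are matrices over the commutative ring $\mathcal B(\mathbb R)$.

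**Lemma 6.** *The matrix $\mathbf P_0$ has a right inverse over $\mathcal B(\mathbb R)$.*

*Proof.* Let $\mathcal J$ be the ideal generated by the $n\times n$ minors of $\mathbf P_0$. By Cramer's rule it suffices to show that $1\in\mathcal J$.

Put $\sigma=\delta\partial^{-1}$. The parts of weight zero of the elements of $\mathcal J$ of weight $\le0$ form a non-zero ideal of $\mathbb R[\sigma,\sigma^{-1}]$. It is generated by the leading part $w_0(\sigma)$ of some $w\in\mathcal J$ of weight zero. Cancelling leading parts successively shows that $\mathcal J=w\mathcal B(\mathbb R)$. The process converges because only finitely many weights above any given level can occur in it.

If $w_0$ is a monomial, then $w$ is invertible and we are done. Otherwise $w_0$ has a complex root $\sigma_0\ne0$. The equation $e^{-\lambda}=\sigma_0\lambda$ has a sequence of roots $\lambda_i\to\infty$. On the discs $|\lambda-\lambda_i|\le1$ we have $e^{|\operatorname{Re}\lambda|}\asymp|\lambda|$. So the substitution $\partial=\lambda$, $\delta^h=e^{-h\lambda}$ turns a monomial of weight $\omega$ into a function of size $O(|\lambda|^\omega)$. By (10), the formal minors are asymptotic expansions of the minors of $(\Delta;-B)$ on these discs.

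Let $w_N$ be the sum of the terms of $w$ of weight $\ge-N$. Then $w_N(\lambda_i+s)\to w_0(\sigma_0e^{-s})$ uniformly for $|s|\le1$. By Hurwitz' theorem, $w_N$ has a zero $\lambda_i'$ in each disc with large $i$. Every formal minor is a multiple of $w$ and has weight at most $n$. Hence all the actual minors are $O(|\lambda'_i|^{n-N})$ at $\lambda_i'$. For large $N$ this contradicts (7). ∎

Let $\mathfrak p\subset\mathfrak m$ be an invariant prime ideal. Let $\mathcal L$ be the localization of $\mathcal O/\mathfrak p$ at $\mathfrak m$, and let $\mathcal K$ be its field of fractions.

**Lemma 7.** *If an $n\times n$ matrix $M$ over $\mathcal H(\mathcal L)$ reduces to $I$ modulo $\mathfrak m$, then it is invertible over $\mathcal H(\mathcal K)$.*

The matrix $M-I$ may have positive weight, so a geometric series is not available.

*Proof.* Suppose that $M$ is not invertible. Then $MZ=0$ for a non-zero column $Z$, which we may take of weight zero. Write columns in the form $\sum_h\delta^hZ_h$ with $Z_h\in\mathcal K^n$. In these coordinates, left multiplication by $M$ is $\mathcal K$-linear. Its matrix has entries in $\mathcal L$ and reduces to the identity. Let $\Lambda\subset\mathbb R$ be finite, and let $\pi$ be the projection on the coordinates $h\in\Lambda$. The determinant of the finite section $\pi M\pi$ reduces to $1$, so this section is invertible.

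Let $l\ge1$ be an integer not less than the weight of $M$, and put $N=nl+1$. Take $\Lambda\subset[0,N)$. Call $s\in\Lambda$ *interior* if $s+h\in\Lambda$ whenever $Z_h\ne0$ and $s+h\ge0$. For such $s$, the column $Z\delta^s-\pi(Z\delta^s)$ has negative weight. Since $MZ\delta^s=0$, the vector $\pi M\pi(Z\delta^s)$ is supported in $\Lambda\cap[0,l)$. The vectors $\pi(Z\delta^s)$ are linearly independent, because their leading coordinates are different. Consequently,
$$
\#\{\text{interior points of }\Lambda\}\le n\,\#\big(\Lambda\cap[0,l)\big). \tag{11}
$$

Only finitely many $h\in[-N,0]$ have $Z_h\neq0$. The subgroup of $\mathbb R/\mathbb Z$ which they generate is the product of a finite group and a lattice. Let $\Gamma$ be the product of this finite group and a large cube in the lattice. All but an arbitrarily small fraction $\eta$ of the points of $\Gamma$ stay in $\Gamma$ under each of these translations. For $\Lambda=\{s\in[0,N):s\bmod1\in\Gamma\}$, inequality (11) gives $(1-\eta)N\le nl$. This is false for small $\eta$. ∎

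**Lemma 8.** *The matrix $\mathbf P$ has a right inverse over $\mathcal B(\mathcal K)$.*

*Proof.* We first show that
$$
\mathcal B(\mathcal L)^n=\mathbf D\,\mathcal B(\mathcal L)^n+\mathcal H(\mathcal L)^n. \tag{12}
$$
The matrix $a$ is invertible over $\mathcal L$. Consider a monomial $\varphi\delta^h\partial^j$ with $\varphi\in\mathcal L^n$. If $j>0$, subtract $\mathbf D\varphi\delta^h\partial^{j-1}$. If $j<0$, add $\mathbf D\delta^{-1}a^{-1}\varphi\delta^h\partial^j$. What remains is a monomial of the same weight with smaller $|j|$, together with terms whose weight is lower by at least $1-\alpha$. Repeating this gives convergent series and proves (12).

Over $\mathbb R$ the sum corresponding to (12) is direct. Indeed, for $Z\neq0$ the leading part of $\mathbf D_0Z$ contains two different powers of $\partial$, because $A_1$ is invertible.

By Lemma 6, $\mathbf D_0Z_0-BU_0=I$ for some matrices $Z_0,U_0$ over $\mathcal B(\mathbb R)$. By (12), there is $Z$ such that $M=\mathbf DZ-bU_0$ has entries in $\mathcal H(\mathcal L)$. Directness shows that $M$ reduces to $I$. By Lemma 7, $\binom Z{U_0}M^{-1}$ is a right inverse of $\mathbf P$. ∎

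We now pass from series to operators. Fix $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and let $J$ be the convolution with $-\chi_0\mathbf 1_{t<0}$. Then $\partial J=J\partial=I-S$, where $S$ has a smooth kernel supported in $[-1,0]$. Given a non-zero $\varphi\in\mathcal O$, a *word* is a finite product of the following operators, with matrix coefficients allowed.

| Operator | Order | Delay |
|---|---|---|
| multiplication by $\psi[x]$ with $\psi\in\mathcal O$, or by a shift of $1/\varphi[x]$ | $0$ | $0$ |
| $\delta^h$ | $0$ | $h$ |
| convolution with a finite measure on $[0,\alpha]$ | $0$ | $\alpha$ |
| $\partial$ | $1$ | $0$ |
| $J$ | $-1$ | $0$ |
| $S$ | any negative integer | $0$ |

A word of total order $j$ and total delay $h$ has *weight* $j+h$. For all large $r$ it is bounded from the norm $[\cdot]_{r+j}$ to the norm $[\cdot]_r$. It maps functions vanishing on $[t,\infty)$ to functions vanishing on $[t+h,\infty)$. Words move supports by bounded distances. We apply them only to functions $g$ such that $\varphi[x]\ne0$ on a sufficiently large neighbourhood of $\operatorname{supp}g$.

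**Lemma 9.** *Let $\mu$ be piecewise smooth, and let $\mathfrak p\subset\mathfrak m$ be an invariant prime ideal. There are $\varphi\in\mathcal O\setminus\mathfrak p$ and finite sums of words $V,R,E$ such that*
$$
P_xV=I-R+E. \tag{13}
$$
*Every word of $R$ has weight $\le-3$. Every word of $E$ has a left factor $\psi[x]$, where $\psi$ has entries in $\mathfrak p$. The construction depends only on $\mathfrak p,A_1,A_0,B,\mu$.*

*If $(A_1,B)$ is controllable, the same holds for an arbitrary measure $\mu$, with $E=0$ and $\varphi\notin\mathfrak m$.*

*Proof.* It is enough to obtain words of negative weight in $R$, since we may then multiply (13) on the right by $I+R+\dots+R^i$.

In the right inverse from Lemma 8, discard the terms of weight $<-1$. Lift the finitely many remaining coefficients to fractions with a common denominator $\varphi\notin\mathfrak p$. We obtain a finite sum $\mathbf V$ such that the terms of $\mathbf P\mathbf V-I$ of weight $\ge0$ have numerators in $\mathfrak p$. Evaluating the coefficients at $x$ and replacing $\partial^{-1}$ by $J$ turns $\mathbf V$ into $V$, and these terms into $E$.

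Modulo words containing $S$, we have $\partial J=J\partial=I$ and $J\psi=\psi J-J\dot\psi J$. These relations and (10) show that the formal computation of $\mathbf P\mathbf V$ holds for $P_xV$, up to words of arbitrarily low weight. This proves (13).

Now let $(A_1,B)$ be controllable. Define
$$Z_0=I+bU_0,\qquad Z_j=aZ_{j-1}(\cdot-1)+bU_j\quad(1\le j\le n-1).$$
The condition $Z_{n-1}=0$ is a linear equation for shifts of $U_0,\dots,U_{n-1}$. Its matrix $(b;\ ab(\cdot-1);\ \dots)$ reduces to the Kalman matrix of $(A_1,B)$. So it has a solution whose denominators are shifts of a minor $\varphi\notin\mathfrak m$. Put
$$V=\Big(\sum_jZ_j\delta^jJ^{j+1},\ \sum_jU_j\delta^jJ^j\Big).$$
The terms of weight zero in $P_xV$ add up to $I$, and all other words have weight $\le\alpha-1<0$. ∎

## 5 The main result

**Theorem 1.** *Let system (2) be exactly null controllable and completable. Assume one of the following conditions.*

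(A) *The measure $\mu$ is piecewise smooth and $f$ is analytic near the origin.*

(B) *The measure $\mu$ is piecewise smooth and $\Theta(f)\ne0$. Here $\Theta$ is a non-zero polynomial in finitely many Taylor coefficients of $f$ of order at least two, determined by $A_1,A_0,B,\mu$.*

(C) *The pair $(A_1,B)$ is controllable.*

*Then system (1) is locally exactly null controllable. More precisely, there are $T,C,\beta>0$ such that every sufficiently small $z_0$ is steered to zero at time $T$ by a continuous control, with $|z|+|u|\le C\|z_0\|_0^\beta$.*

*Proof.* As before, we assume that $A_1$ is invertible. The argument has five steps.

*Step 1. The reference trajectory.* In case (A) we apply Lemma 9 with $\mathfrak p=\mathfrak p_f$. In case (B) we apply it with $\mathfrak p=0$ and define $\Theta$ by Lemma 5. In case (C) we use its last assertion. In all three cases (13) holds with $\varphi\notin\mathfrak p_f$. In cases (B) and (C) we have $E=0$. In case (A), Lemma 4 applies to the left factors of $E$.

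Fix $W=[\tau,\tau+2]$. Choose $\Omega_0$ so large that the words in (13), applied to $Y(W)$, use $1/\varphi[x]$ only on $\Omega_0$. Take $\nu,\Omega_1,x^\varepsilon$ from Lemma 3; the order $N$ will be chosen later. Take a second interval $W_0$ of length $2$, so far from $\Omega_1$ that $x^\varepsilon=0$ within distance $1$ of the support of every function in $Q_0Y(W_0)$.

Finally, take an interval $\Omega$ containing all these sets and the supports of the images of $Y(W)$ under the words. We leave a margin larger than $2$ and, in case (A), larger than the numbers $L$ from Lemma 4. After a translation, $\Omega=[0,T_0]$. None of these choices depends on $k$, $N$ or $\varepsilon$.

*Step 2. A smoothing remainder.* Let $G,H$ and $G_0,H_0$ be the operators of Lemma 2 for $W$ and $W_0$ respectively. A word of $R$ of order $j$ has delay $\le-3-j$. It therefore maps $Y(W)$ to functions vanishing on $[\tau-1-j,\infty)$. By (8), the operator $HR:Y(W)\to Y(W)$ gains one derivative. Moreover,
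$$P_x(V+GR)=I-HR+E.$$
Let $q$ be the order of the distribution $Q_0$, and put $\kappa=q+2\ell$. On $Y(\Omega)$ define
$$
\widetilde Q=G+(V+GR)\sum_{i<\kappa}(HR)^iH+(G_0+Q_0H_0)(HR)^\kappa H .
$$
Since $P_x(G_0+Q_0H_0)=I+(P_x-P_0)Q_0H_0$, we obtain
$$
P_x\widetilde Q=I+K+E', \tag{14}
$$
where
$$
K=(P_x-P_0)Q_0H_0(HR)^\kappa H,\qquad E'=E\sum_{i<\kappa}(HR)^iH.
$$
By the choice of $\kappa$, the operator $K$ loses no derivatives.

*Step 3. An approximate right inverse.* Fix $r$ larger than the losses of derivatives in $\widetilde Q$ and $E'$, and so large that the estimates for all the words apply. Then fix $d\ge r$ so large that $[x]_d$ controls all coefficients in these estimates. In case (A), let $d$ also exceed the numbers $s$ from Lemma 4. The integers $r$ and $d$ do not depend on $k$. Put
$$
d_1=4d+1,\qquad\gamma=2d_1+13,\qquad k=4\gamma+8 .
$$

Suppose that $[x-x^\varepsilon]_d\le\rho\le\varepsilon^{\nu+1}$, with $\varepsilon$ small. Then $|\varphi[x]|\ge C^{-1}\varepsilon^\nu$ on $\Omega_0$. So the norms of the coefficients of the words are bounded by a fixed power of $1/\varepsilon$. The coefficients of $P_x-P_0$ which occur in $K$ are $O(\rho)$, because $x^\varepsilon$ vanishes there. Hence there is an integer $\nu_1$, independent of $N$ and $\theta$, such that for small $\varepsilon$
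$$
[\widetilde Qg]_0\le\varepsilon^{-\nu_1}[g]_r,\qquad[Kg]_r\le\rho\,\varepsilon^{-\nu_1}[g]_r,\qquad\|E'g\|_0\le\varepsilon^{-\nu_1}\|F(x)\|_{C^d(\Omega)}\|g\|_r .
$$
The last estimate follows from Lemma 4.

Put $\nu_2=\nu+\nu_1+1$ and $\rho=\varepsilon^{\nu_2}$. Then $I+K$ is inverted by the Neumann series. By (14), the operator $Q_x=\widetilde Q(I+K)^{-1}:Y(\Omega)\to X(\Omega)$ satisfies
$$
[Q_xg]_0\le\rho^{-1}[g]_d,\qquad\|P_xQ_xg-g\|_0\le\rho^{-1}\|F(x)\|_{C^d(\Omega)}\|g\|_d . \tag{15}
$$
This operator does not depend on $\theta$. If the assumption on $x$ holds for some $\theta$, it also holds for $\theta=\infty$. So we also have $\|Q_xg\|_0\le\rho^{-1}\|g\|_d$.

*Step 4. The first approximation.* Put $N=\gamma\nu_2$ and $s=d_1+k$. Given a small $z_0\ne0$, let $\varepsilon=\|z_0\|_0^{1/(N+1)}$. Start the system from $z_0$ at time $-s-3$ with $u=0$. The solution $\bar x=(\bar z,0)$ gains a derivative in each unit of time. It is therefore of class $C^s$ on $[-3,1]$, with norm $O(\varepsilon^{N+1})$.

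Let $\chi$ be smooth, supported in $[-3,1]$ and equal to $1$ on $[-2,0]$. Put $x_0=\chi\bar x+x^\varepsilon$. For $x\in x_0+X(\Omega)$, the function $F(x)$ vanishes on $[-1,0]$ and on $[T_0,\infty)$. Hence $\Phi(x)=\mathbf 1_\Omega F(x)$ belongs to $Y(\Omega)$. For small $\varepsilon$,
$$
\|x_0\|_s\le1,\qquad\|x_0-x^\varepsilon\|_s\le\rho/2,\qquad\|\Phi(x_0)\|_0\le\rho^\gamma . \tag{16}
$$
It remains to solve $\Phi(x)=0$ near $x_0$.

*Step 5. Iteration.* For large $\theta$ there are smoothing operators $\Sigma_\theta$ on $X(\Omega)$ such that
$$
\|\Sigma_\theta\xi\|_i\le C_i\theta^i\|\xi\|_0,\qquad\|\xi-\Sigma_\theta\xi\|_1\le C\theta^{1-k}\|\xi\|_k .
$$
To construct them, split $\xi$ into a left and a right part by a partition of unity. Convolve these parts with $\theta\omega(\theta t)$ and $\theta\omega(-\theta t)$ respectively. Here $\omega\in C_c^\infty(0,1)$ has integral $1$ and vanishing moments of orders $1,\dots,k$.

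Define
$$
\theta_0=\rho^{-1},\qquad\theta_{j+1}=\theta_j^{4/3},\qquad\xi_j=Q_{x_j}\Phi(x_j),\qquad x_{j+1}=x_j-\Sigma_{\theta_{j+1}}\xi_j .
$$
We prove by induction that, for small $\varepsilon$,
$$
\|\Phi(x_j)\|_0\le\theta_j^{-\gamma},\qquad\|x_{i+1}-x_i\|_{d_1+l}\le\theta_i^{-2}\theta_{i+1}^{\,l}\quad(i<j,\ 0\le l\le k). \tag{17}
$$
For $j=0$ this follows from (16). Assume (17), and use the norms (6) with $\theta=\theta_j$. Then
$$[x_j-x_0]_{d_1}\le\sum_i\theta_i^{-2}\le\rho/2.$$
So (15) applies to $x_j$, and $[\Phi(x_j)]_{4d}\le C$. Interpolation between $C^0$ and $C^{4d}$ gives $\|\Phi(x_j)\|_d\le C\theta_j^{-3\gamma/4}$. Since $\rho^{-1}\le\theta_j$, we obtain
$$
\|\xi_j\|_0\le C\theta_j^{1-3\gamma/4},\qquad\|\xi_j\|_k\le C\theta_j^{k+1}.
$$
It follows that
$$\|x_{j+1}-x_j\|_{d_1+l}\le C\theta_{j+1}^{\,l}\,\theta_j^{4d_1/3+1-3\gamma/4}.$$
The last exponent is less than $-2$, which gives the second part of (17). Next, by Taylor's formula,
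$$
\Phi(x_{j+1})=\big(\Phi(x_j)-P_{x_j}\xi_j\big)+P_{x_j}\big(\xi_j-\Sigma_{\theta_{j+1}}\xi_j\big)+O(\|\xi_j\|_0^2).
$$
Together with (15), this yields
$$
\|\Phi(x_{j+1})\|_0\le C\big(\theta_j^{2-3\gamma/2}+\theta_j^{(7-k)/3}\big).
$$
Both exponents are less than $-4\gamma/3$, because $\gamma>12$ and $k>4\gamma+7$. The induction is complete.

The sequence $x_j$ converges in $C^{d_1}$ to some $x\in x_0+X(\Omega)$ with $\Phi(x)=0$ and $\|x\|_0\le C\varepsilon$. This function coincides with $\bar x$ on $[-2,0]$, solves (1) for $t\ge0$, and vanishes for $t\ge T_0-1$. The theorem follows with $T=T_0+s+3$ and $\beta=1/(N+1)$. ∎

**Theorem 2.** *Let $\mu$ be piecewise smooth. Every analytic system (1) with linear approximation (2) is locally exactly null controllable if and only if (2) is exactly null controllable and completable.*

*Proof.* Sufficiency is case (A) of Theorem 1. Necessity is elementary. The linear system is itself one of the systems (1), so it must be exactly null controllable.

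Suppose that (4) fails. Take a unit vector $e$ with $e^*A_1=0$ and $e^*B=0$, and add the term $|z(t-1)|^2e$ to the right-hand side of (2). Every solution then satisfies
$$
|z(t-1)|^2=e^*\dot z(t)-e^*A_0(\mu*z)(t).
$$
If $z=0$ on $[t_*-1,t_*]$, it follows that $z=0$ on $[t'-1,t']$, where $t'=\max(0,t_*-1+\alpha)$. After finitely many repetitions we obtain $z_0=0$. Thus no non-zero initial function can be steered to zero. ∎

Combining Theorems 1 and 2 with Lemma 1, we obtain tests which involve only rank conditions.

**Corollary.** (i) *Let $\mu$ be a finite sum of atoms at arbitrary points. Every analytic system (1) with linear approximation (2) is locally exactly null controllable if and only if (3) and (4) hold, that is, if and only if (2) is completely stabilizable and completable.*

(ii) *Let $\mu$ be any finite measure on $[0,\alpha]$. If (3) holds and $(A_1,B)$ is controllable, then every smooth system (1) with linear approximation (2) is locally exactly null controllable.*

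**Remark 1.** An arbitrarily small linear term may restore null controllability.

Indeed, let $h\in(0,1)$ be arbitrary, let $|\eta|\le\pi$, and consider the system
$$
\dot z_1(t)=\eta z_1(t-1)+z_2(t)+z_2(t-h)+|z(t-1)|^2,\qquad\dot z_2(t)=u(t).
$$
The zeros of $1+e^{-h\lambda}$ are imaginary and exceed $\pi$ in modulus, so they are not zeros of $\lambda-\eta e^{-\lambda}$. Hence (3) holds, and the linear approximation is exactly null controllable for all these $\eta$. For $\eta=0$, no non-zero state of the nonlinear system can be steered to zero. For $\eta\ne0$ the system is locally exactly null controllable, although the pair $(A_1,B)$ is not controllable.

**Remark 2.** For distributed delays, exact null controllability of (2) in Theorem 2 cannot be replaced by (3).

Consider $\dot z_1=z_1(t-1)+\omega*z_2$, $\dot z_2=u$, where $\omega\in C^\infty(\mathbb R)$ is supported in $[0,1/2]$. By Baire's theorem we can choose $\omega$ so that $\hat\omega$ vanishes at no root of $\lambda=e^{-\lambda}$. Then (3) and (4) hold. However, along these roots all the minors decay faster than any power of $|\lambda|$, so (7) fails.

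**Remark 3.** The time $T$ in Theorem 1 may depend on $f$, and we have not tried to minimize it. The proof does not cover systems of neutral type. We also leave open whether the condition $\Theta(f)\neq0$ can be removed from case (B).
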